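# Knowability under the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

### A decidability dichotomy in weighted modal logic

**Abstract.** Liang and Wáng interpret knowledge through the similarity of states and the abilities of agents. They suggest reading "knowable" as "known once further abilities are acquired," and imposing stronger conditions on similarity. We combine the two suggestions, letting abilities grow along the real interval $(0,1)$, which has no last stage. For symmetric $[0,1]$-valued measures that equal $1$ exactly on identical states, the logic of individual knowledge and growth is decidable. Under the triangle inequality it is undecidable, already for one agent. It is undecidable over every class of such measures on which a known fact can come to be known to be known, provided that some member contains a line segment. For the triangle law of a continuous t-norm, it is decidable exactly when the t-norm agrees with the minimum near $1$. Over unrestricted set-valued models, four of Liang and Wáng's eight logics remain decidable when growth is added, namely those without common knowledge.

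## 1 Introduction

We first explain the notion of knowability under study (Section 1.1). We then turn to conditions on similarity, state our results and compare them with earlier work (Section 1.2).

### 1.1 Knowability by growth of abilities

Carol is training as a piano tuner. She cannot tell apart pitches that are very much alike, and she knows that a string is sharp when every pitch she might confuse with the actual one is sharp. Her knowledge is inexact in Williamson's sense [19]. Since confusability is not transitive, she may know a fact without knowing that she knows it.

Practice narrows her margin of error, though never to zero. Once the margin is halved, she knows that she knows each fact that she merely knew before. Writing $\Diamond$ for "after some growth of abilities," she obeys

$$Kp\to\Diamond KKp .$$

We call this principle *attainable introspection*. The halving argument for it is an application of the triangle inequality.

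Liang and Wáng [11] give a general semantics for knowledge of this kind. An edge between two states carries the abilities that fail to separate them, and distributed and field knowledge arise from the union and the intersection of the agents' abilities. They axiomatize eight static logics. They then propose acquisition of abilities as an account of knowability, alongside the account by announcements [1]. Their later paper [12] introduces quantifiers over arbitrary changes of skills and studies model checking for them.

Here abilities grow along a linear scale. This is the natural setting for numerical similarity, where an ability is a degree of precision.

### 1.2 Conditions on similarity

The models of [11] satisfy only positivity and symmetry. A second proposal of that paper is to study stronger conditions, such as those of [2]. For a $[0,1]$-valued measure with $\sigma(y,y)=1$, the main one is the triangle inequality

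$$\sigma(x,y)+\sigma(y,z)-1\le\sigma(x,z).$$

It belongs to a standard family of laws $T(\sigma(x,y),\sigma(y,z))\le\sigma(x,z)$, one for each continuous t-norm $T$.

Below, a *measure* is symmetric and takes the value $1$ exactly on identical states, and stages of ability range over $(0,1)$. For the language with one knowledge operator and the growth operator, we prove the following.

1. Satisfiability over all measures is decidable (Theorem 3.9).
2. It is undecidable over every class of measures that validates attainable introspection and has a member containing a line segment (Theorem 3.5). This covers the class of all metric spaces, the real line alone, and every class in between.
3. For a continuous t-norm $T$, it is decidable over the measures obeying the law of $T$ if and only if $T$ agrees with the minimum on some square $[e,1]^2$ with $e<1$ (Theorem 3.13).

Thus the logic is decidable when introspection is unconstrained, and decidable when introspection always holds, but undecidable when it is only required to be attainable. We also classify the eight languages of [11], extended by growth, over arbitrary set-valued models (Theorem 3.9).

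The growth operator is a form of the effort modality of subset space logic [3]. In that logic knowledge is introspective, and Georgatos proved decidability over topological spaces [5] and over treelike spaces [6]. Our ultrametric case is derived from the latter result.

Several modal logics of distance are decidable over all metric spaces [17, 20]. The comparative logic of [17] is among them, although it is not recursively enumerable over the real line. The closest precedent for our negative result is [10], where the triangle inequality makes a two-variable first-order logic undecidable. That language has numerical distances and quantifies over the whole space. Ours has no numerals and no universal modality, and it inspects only neighborhoods.

The idea of the undecidability proof is as follows. A formula can impose a rule throughout one ball, at all finer scales. By the triangle inequality, a path that starts near the center and takes small steps needs many steps to leave the ball. The rule therefore governs arbitrarily long paths, and along these paths we run a counter machine.

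## 2 Logics

We extend the languages and models of [11] by stages of ability, and then single out the numerical models.

### 2.1 Syntax

Fix a countably infinite set $\mathsf{Prop}$ of atoms and a finite nonempty set $\mathsf{Ag}$ of agents. A group is a nonempty subset of $\mathsf{Ag}$.

**Definition 2.1** (languages) Formulas are generated by

$$\varphi::=p\mid\neg\varphi\mid(\varphi\to\varphi)\mid K_a\varphi\mid C_G\varphi\mid D_G\varphi\mid F_G\varphi\mid\Box\varphi\mid\blacksquare\varphi .$$

The eight *static* languages $\mathcal{EL},\mathcal{ELC},\dots,\mathcal{ELCDF}$ have individual knowledge and any selection of common ($C$), distributed ($D$) and field ($F$) knowledge. Superscripts, as in $\mathcal{EL}^{\Box}$, show which of $\Box$ and $\blacksquare$ are added.

We write $\Diamond$ for $\neg\Box\neg$ and $\hat K_a$ for $\neg K_a\neg$. The formula $\Diamond K_a\varphi$ says that $\varphi$ is knowable, and $\neg\blacksquare K_a\varphi$ says that it is forgettable. The *depth* of a formula counts the nesting of epistemic operators only.

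### 2.2 Semantics

A *stage* is a real number in $(0,1)$.

**Definition 2.2** (learning models) A *learning model* is a tuple $(W,A,E,(C_r)_{r\in(0,1)},\nu)$, where:

- $W$ is a nonempty set of states and $A$ is a set of abilities;
- $E:W\times W\to\wp(A)$ is symmetric, and $E(x,y)=A$ implies $x=y$;
- $C_r:\mathsf{Ag}\to\wp(A)$, with $C_r(a)\subseteq C_{r'}(a)$ whenever $r\le r'$;
- $\nu:W\to\wp(\mathsf{Prop})$ is a valuation.

Fixing a stage gives a similarity model in the sense of [11].

**Definition 2.3** (truth) For $O=K_a,D_G,F_G$, let $xR^O_ry$ hold when $E(x,y)$ includes, respectively, $C_r(a)$, $\bigcup_{a\in G}C_r(a)$, or $\bigcap_{a\in G}C_r(a)$. The Boolean clauses are as usual, and:

$$\begin{array}{lcl}
x,r\models p&\iff&p\in\nu(x)\\
x,r\models O\psi&\iff&y,r\models\psi\text{ whenever }xR^O_ry\\
x,r\models C_G\psi&\iff&y,r\models\psi\text{ whenever }(x,y)\text{ is in the transitive closure of }\bigcup_{a\in G}R_r^{K_a}\\
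x,r\models\Box\psi&\iff&x,r'\models\psi\text{ for all }r'\in[r,1)\\
x,r\models\blacksquare\psi&\iff&x,r'\models\psi\text{ for all }r'\in(0,r].
\end{array}$$

A formula is *satisfiable* over a class of models if it is true at some state and stage of one of them. A language is *decidable over* the class if this property is decidable.

Each relation $R^O_r$ shrinks as $r$ grows. We use this fact throughout.

**Definition 2.4** (numerical models) A *measure* on $W$ is a symmetric function $\sigma:W\times W\to[0,1]$ such that $\sigma(x,y)=1$ iff $x=y$. Together with a valuation it determines a *numerical model*:

$$A=(0,1),\qquad E(x,y)=\{r\in A: r\le\sigma(x,y)\},\qquad C_r(a)=(0,r].$$

In a numerical model all the relations $R^O_r$ coincide with $R_r=\{(x,y):\sigma(x,y)\ge r\}$, so we drop the agent from $K_a$. Passing to a later stage has the same effect as acquiring finitely many further abilities. We write $R_r^n[x]$ for the set of states reachable from $x$ in $n$ steps. A class of measures stands for the class of all numerical models based on them.

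A *t-norm* is a commutative, associative, monotone operation $T$ on $[0,1]$ with unit $1$. Always $T\le\min$. If $T(u,u)=u$ and $u\le v$, then $T(u,v)=u$. Hence $T$ agrees with $\min$ on $[e,1]^2$ iff $T(u,u)=u$ for all $u\ge e$.

**Definition 2.5** (conditions) A measure $\sigma$

- is a *$T$-measure* if $T(\sigma(x,y),\sigma(y,z))\le\sigma(x,z)$ for all $x,y,z$;
- is *locally triangular* if for every $x$ and every stage $r$ there is a stage $r'\ge r$ with $R_{r'}^2[x]\subseteq R_r[x]$;
- *has a segment* if there are $\gamma:[0,1]\to W$ and a continuous strictly decreasing function $h$ such that $\sigma(\gamma(u),\gamma(v))=h(|u-v|)$ for all $u,v$.

A *$T$-model* is a numerical model based on a $T$-measure.

The law of $T$ needs checking only for three distinct states. It holds automatically if the two smallest of their three similarities are equal. The t-norm $\max(0,u+v-1)$ gives the inequality of Section 1.2, and $\min$ gives ultrametrics. The second condition is Niemytzki's local triangle axiom [15]. If $T$ is continuous, then $T(r,r)\to1$ as $r\to1$, so every $T$-measure is locally triangular.

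**Example 2.6** A metric $d$ gives the measure $\sigma=\exp(-d)$, which obeys the law of the product t-norm. The set $R_r[x]$ is the closed ball of radius $-\ln r$.

For Carol, let $W=\mathbb R$ record the deviation from the correct pitch, and let $p$ hold at the positive numbers. At the state $3$, with radius $2$, we have $Kp\wedge\neg KKp\wedge\Diamond KKp$. At the state $0$ the truth $\neg p$ is unknowable.

### 2.3 Expressivity

The static languages do not detect the triangle inequality. With the growth operator, its local form becomes definable.

**Proposition 2.7**

(i) If $T\ne\min$, a static formula is satisfiable over $T$-measures iff it is satisfiable over all measures.

(ii) A measure validates $Kp\to\Diamond KKp$ iff it is locally triangular.

(iii) If a measure is locally triangular, then for all $x$, $r$ and $n\ge1$ there is a stage $r'\ge r$ with $R^n_{r'}[x]\subseteq R_r[x]$.

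**Proof.** (i) Suppose the formula is true at stage $r$, and choose $t$ with $T(t,t)<t$. Redefine the similarity of two distinct states to be $t$ if it was at least $r$, and $T(t,t)$ otherwise. The result is a $T$-measure whose relation $R_t$ is the old $R_r$.

(ii) One direction is immediate. For the other, make $p$ true exactly on $R_r[x]$.

(iii) The case $n=1$ is trivial. Choose $r_1\ge r$ with $R^2_{r_1}[x]\subseteq R_r[x]$. By induction choose $r'\ge r_1$ with $R^n_{r'}[x]\subseteq R_{r_1}[x]$. Then $R^{n+1}_{r'}[x]\subseteq R^2_{r_1}[x]$. ∎

## 3 Decidability

We group the results by method of proof. The negative results use counter machines (Section 3.1). The unconstrained classes are translated into monadic logic (Section 3.2). The dichotomy requires, in addition, a decomposition of models into clusters (Section 3.3).

### 3.1 Proof by counter machines

We use machines with four counters, all initially zero, and finitely many control states, with initial state $q_0$. Each control state carries one instruction:

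- $\mathsf{halt}$;
- $\mathsf{inc}(k,q')$: increment counter $k$ and go to $q'$;
- $\mathsf{test}(k,q',q'')$: if counter $k$ is zero, go to $q'$; otherwise decrement it and go to $q''$.

Halting is undecidable for machines that use only counters 1 and 2 [14]. Given such a machine, insert after every increment and every branch of a test a routine that moves counter 1 to counter 3 and back, and then counter 2 to counter 4 and back. Call the result a *sweeping machine*.

Halting remains undecidable for sweeping machines. An infinite run of one divides into *rounds* $0,1,2,\dots$, each consisting of an original instruction and its routine. Round $m$ has $O(m+1)$ steps, and every counter is zero at some step of every round.

Counter machines have been encoded in other two-dimensional logics, for instance in [7]. In our encoding a counter value is the number of *blocks*, that is, maximal convex subsets, of the set of stages at which a formula is true.

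Fix a sweeping machine, and write $K$ for the knowledge operator of a fixed agent. We use the control states as atoms, together with atoms $c_i,b_i,g_i^k$ for $i\in\mathbb Z/7\mathbb Z$ and $1\le k\le4$. Put

$$\begin{aligned}
S_i&:=c_i\wedge\hat Kc_{i+2}\wedge\neg\hat Kc_{i+3},\\
Z_i^k&:=\neg\hat Kc_{i+2}\wedge\hat K(g_i^k\wedge\neg\hat Kb_i),\\
Y_i^k&:=\hat K(c_{i+1}\wedge Z_{i+1}^k).
\end{aligned}$$

The index $i$ counts steps modulo 7. The formula $S_i$ marks the stages at which a step is due, $Z_i^k$ stores counter $k$, and $Y_i^k$ reads that counter at the next state.

For formulas $\alpha,\beta$, write $\delta$ for $\beta\wedge\neg\alpha$ and put

$$\mathrm{Ext}(\alpha,\beta):=\Box\big(\alpha\to\beta\wedge\Diamond(\neg\beta\wedge\Diamond\delta)\big)\wedge\Diamond\delta\wedge\Box\big(\delta\to\Box(\neg\delta\to\Box\neg\delta)\big).$$

**Lemma 3.1** If $x,r\models\mathrm{Ext}(\alpha,\beta)$, then within $[r,1)$ the truth set of $\beta$ at $x$ has exactly one more block than that of $\alpha$.

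**Proof.** Write $[\alpha],[\beta],[\delta]$ for the truth sets within $[r,1)$. Then $[\beta]$ is the disjoint union of $[\alpha]$ and $[\delta]$, and $[\delta]$ is nonempty and convex. It suffices to show that no convex subset of $[\beta]$ contains both some $r_1\in[\alpha]$ and some $r_2\in[\delta]$.

Suppose one does. The first conjunct gives $r_1\le r_3\le r_4$ with $r_3\notin[\beta]$ and $r_4\in[\delta]$. As $r_3$ cannot lie between $r_1$ and $r_2$, we get $r_2<r_3\le r_4$. This contradicts the convexity of $[\delta]$. ∎

The formula $\mathrm{Go}_i(q)$ is the conjunction of

$$\begin{aligned}
&\text{(G1)}\quad\hat Kc_{i+2}\wedge K(c_{i+1}\to S_{i+1}\wedge q),\\
&\text{(G2)}\quad\textstyle\bigwedge_k\Box\big(Y_i^k\to K(c_{i+1}\to Z_{i+1}^k)\big),\\
&\text{(G3)}\quad\textstyle\Diamond\big(\bigwedge_k\Box\neg Y_i^k\wedge\hat K(c_{i+1}\wedge\bigwedge_k\Box\neg Z_{i+1}^k)\big).
\end{aligned}$$

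Let $\mathrm{Same}_i^k:=\bigwedge_{l\ne k}\Box(Z_i^l\leftrightarrow Y_i^l)$. According to the instruction at $q$, define $\mathrm{Do}_i(q)$ as follows:

$$\begin{array}{ll}
\mathsf{halt}:&\bot\\
\mathsf{inc}(k,q'):&\mathrm{Same}_i^k\wedge\mathrm{Go}_i(q')\wedge\mathrm{Ext}(Z_i^k,Y_i^k)\\
\mathsf{test}(k,q',q''):&\mathrm{Same}_i^k\wedge\big[(\mathrm{Go}_i(q')\wedge\Box\neg Z_i^k\wedge\Box\neg Y_i^k)\vee(\mathrm{Go}_i(q'')\wedge\mathrm{Ext}(Y_i^k,Z_i^k))\big].
\end{array}$$

Finally, put

$$\begin{aligned}
\mathrm{Step}&:=\textstyle\bigwedge_{i,q}(S_i\wedge q\to\Diamond\mathrm{Do}_i(q)),\\
\mathrm{Start}&:=\textstyle S_0\wedge q_0\wedge\bigwedge_k\Box\neg Z_0^k,\\
\Phi&:=K\Box\mathrm{Step}\wedge\Box\hat K\Diamond\mathrm{Start}.
\end{aligned}$$

Say that $(x,r)$ *codes* the configuration $(q,n_1,\dots,n_4)$ if, for some $i$, we have $x,r\models S_i\wedge q$ and each set $\{r'\in(0,1):x,r'\models Z_i^k\}$ has exactly $n_k$ blocks. Since the relations shrink,

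$$x,r\models\hat Kc_{i+2}\quad\text{implies}\quad x,r'\not\models Z_i^k\ \text{ for all }r'\le r. \tag{1}$$

In particular, a pair satisfying $\mathrm{Start}$ codes the initial configuration.

**Lemma 3.2** (simulation) In any learning model, suppose that $(x,r)$ codes a configuration and satisfies $\mathrm{Step}$. Then the configuration is not halting, and its successor is coded by a pair $(y,r')$ with $r'\ge r$ and $xR^K_{r'}y$.

**Proof.** Let $i$ and $q$ witness the coding, and choose $r'\ge r$ with $x,r'\models\mathrm{Do}_i(q)$. Then $q$ is not halting. Let $\mathrm{Go}_i(q^+)$ be the Go formula in a case of $\mathrm{Do}_i(q)$ that holds at $(x,r')$.

By (G3) there are $r''\ge r'$ and a $c_{i+1}$-state $y$ with $xR^K_{r''}y$ such that, from $r''$ onward, every $Y_i^k$ is false at $x$ and every $Z_{i+1}^k$ is false at $y$. At the stages in $[r',r'']$ the state $y$ is accessible from $x$. At those stages, $Z_{i+1}^k$ at $y$ implies $Y_i^k$ at $x$ by definition, and the converse holds by (G2).

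By (G1), $y,r'\models S_{i+1}\wedge q^+$. Using (1) at $y$, the whole truth set of $Z_{i+1}^k$ at $y$ therefore equals the truth set of $Y_i^k$ at $x$ within $[r',1)$. By (G1) and (1), the whole truth set of $Z_i^k$ at $x$ also lies in $[r',1)$.

The remaining conjuncts of $\mathrm{Do}_i(q)$, with Lemma 3.1, now say that the numbers of blocks change as the instruction prescribes. For a test, the first disjunct is possible only if $n_k=0$, and the second only if $n_k>0$. So $q^+$ is the correct next control state. ∎

**Lemma 3.3** If $\Phi$ is satisfiable over a locally triangular measure, the machine does not halt.

**Proof.** Let $w,r\models\Phi$, and fix $n$. By Proposition 2.7(iii), choose $r'\ge r$ with $R^{n+1}_{r'}[w]\subseteq R_r[w]$. By reflexivity this inclusion also covers shorter paths.

The second conjunct of $\Phi$ gives $x_0\in R_{r'}[w]$ and $r_0\ge r'$ such that $(x_0,r_0)$ codes the initial configuration. Suppose that $j\le n$ and that $(x_j,r_j)$ codes configuration number $j$, with $r_j\ge r'$ and $x_j\in R^{j+1}_{r'}[w]$. Then $x_j\in R_r[w]$, so $\mathrm{Step}$ holds at $(x_j,r_j)$. Lemma 3.2 supplies $(x_{j+1},r_{j+1})$ with the corresponding properties. Hence the machine runs for more than $n$ steps. ∎

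For the converse we place an entire infinite run inside a bounded interval. In the *radius semantics* on $[0,1]$, formulas are evaluated at a point and a radius $\varepsilon$. The operator $K$ ranges over the points at distance at most $\varepsilon$, and $\Box$ ranges over the radii at most $\varepsilon$. The set of radii may be either $(0,1)$ or $[0,1)$.

**Lemma 3.4** (realization) Suppose the machine does not halt. There is a valuation on $[0,1]$ such that, for either set of radii, $\mathrm{Step}$ holds everywhere, $\mathrm{Start}$ holds at $0$ for some positive radius, and each $c_i$ is true somewhere.

**Proof.** Treat the counters as stacks. Let $J_k(n)$ be the set of steps $j<n$ that added the units present in counter $k$ just before step $n$. Thus an increment at step $n$ adds $n$, and a decrement removes the greatest element. Every counter is emptied in every round, so each $j\in J_k(n)$ lies in the round of $n$ or in the previous round.

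Choose a strictly decreasing sequence $(\lambda_n)$ with $\lambda_n\in(0.99^{m+1},0.99^m]$ when step $n$ lies in round $m$. It is summable, and we rescale it to have sum $1$. Then

$$\lambda_{n+5}>0.9\lambda_n,\qquad\text{and}\qquad\lambda_j<1.1\lambda_n\ \text{ for }j\in J_k(n).$$

Put $x_n=\sum_{j<n}\lambda_j$, $\varepsilon_n=x_{n+2}-x_n$ and $\rho_j=1.5\lambda_j$. For $j\in J_k(n)$ we have

$$\lambda_n<\lambda_{n-1}<\rho_j<\varepsilon_n<2\lambda_n. \tag{2}$$

For each $n$, with $i=n\bmod7$, make

- $c_i$ and the control state of step $n$ true at $x_n$;
- $g_i^k$ true at $x_n+\rho_j$ for every $j\in J_k(n)$;
- $b_i$ true on the open interval $(x_{n-1},x_n)$, if $n>0$.

No atom is true anywhere else. Fix $n$, let $i=n\bmod7$, and evaluate at $x_n$.

*The formula $S_i$.* The nearest points carrying $c_{i+1},c_{i+2},c_{i+3}$ are $x_{n+1},x_{n+2},x_{n+3}$, respectively. Indeed, any such point to the left is more than $4\lambda_n$ away. Thus $S_i$ holds exactly when $\varepsilon_n\le\varepsilon<x_{n+3}-x_n$.

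*The formula $Z_i^k$.* Its first conjunct says that $\varepsilon<\varepsilon_n$, so assume this. By (2), the $g$-points introduced for a step $n'$ lie in $(x_{n'+1},x_{n'+2})$. Hence the only $g_i^k$-points that can be visible are the points $x_n+\rho_j$ with $j\in J_k(n)$. Such a point is visible iff $\varepsilon\ge\rho_j$.

Its distances to the $b_i$-points on its left have infimum $\rho_j$, which is not attained. The $b_i$-points on its right are more than $x_{n+6}-x_{n+2}>\varepsilon_n$ away. So it satisfies $\neg\hat Kb_i$ iff $\varepsilon\le\rho_j$. It follows that $Z_i^k$ holds at $x_n$ exactly for the radii $\rho_j$ with $j\in J_k(n)$.

*The formula $Y_i^k$.* For $\varepsilon\le\varepsilon_n$, the only $c_{i+1}$-point that can be visible is $x_{n+1}$, and it is visible iff $\varepsilon\ge\lambda_n$. By (2), each $j\in J_k(n+1)$ satisfies $\lambda_n<\rho_j<\varepsilon_{n+1}<\varepsilon_n$. So, among the radii at most $\varepsilon_n$, the formula $Y_i^k$ holds exactly at the $\rho_j$ with $j\in J_k(n+1)$.

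Let $q$ and $q^+$ be the control states of steps $n$ and $n+1$. We check $\mathrm{Do}_i(q)$ at $(x_n,\varepsilon_n)$. Condition (G1) for $q^+$ holds because

$$\varepsilon_{n+1}<\varepsilon_n<2\lambda_n<x_{n+4}-x_{n+1}.$$

Condition (G2) holds because at most one $c_{i+1}$-point is visible. Condition (G3) is witnessed by the radius $\lambda_n$. The finite sets $J_k(n)$ and $J_k(n+1)$ are either equal or differ by one greatest element, which corresponds to the smallest radius. This gives the required instances of $\mathrm{Same}$ and $\mathrm{Ext}$. If the step finds counter $k$ to be zero, both sets are empty.

The antecedent $S_i\wedge q$ holds only at such points $x_n$, and only for radii at least $\varepsilon_n$. Hence $\mathrm{Step}$ holds everywhere. Finally, $\mathrm{Start}$ holds at $(0,\varepsilon_0)$. ∎

Continue to suppose that the machine does not halt. A *copy with threshold $s\in(0,1)$* in a numerical model is an injection $\gamma:[0,1]\to W$ such that:

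- $\gamma$ preserves the valuation of Lemma 3.4;
- for some continuous strictly decreasing $h:[0,1]\to[s,1]$ with $h(1)=s$, we have $\sigma(\gamma(u),\gamma(v))=h(|u-v|)$ whenever $u\ne v$;
- every state outside the image that carries an atom has similarity at most $s$ to every state in the image.

At a stage $r\le s$, every state of a copy sees the whole copy, so all the $S_i$ are false there.

To a stage $r>s$ assign the radius $h^{-1}(r)$ if $r<h(0)$, and the radius $0$ otherwise. This is a nonincreasing map onto $(0,1)$ or $[0,1)$. Two states of the copy are $R_r$-related iff their preimages are within the assigned radius. Each epistemic operator in $\mathrm{Step}$ and $\mathrm{Start}$ is guarded by an atom, so states outside the copy do not matter at these stages. Therefore $\mathrm{Step}$ holds on the copy at all stages, and $\mathrm{Start}$ holds at $\gamma(0)$ at some stage above $s$. We obtain:

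> $(\ast)$ Suppose a numerical model has copies $\gamma_l$ with thresholds $s_l\to1$, no atom is true outside them, and $\sigma(w,\gamma_l(0))\to1$ for some state $w$. Then $\mathrm{Step}$ holds everywhere, and $\Phi$ holds at $w$ at every stage.

**Theorem 3.5** $\mathcal{EL}^{\Box}$ is undecidable over every class of locally triangular measures in which some member has a segment.

**Proof.** We show that $\Phi$ is satisfiable over the class iff the machine does not halt. One direction is Lemma 3.3.

For the other, take a segment $\gamma$ with function $h$. For $l\ge1$ put $\gamma_l(u)=\gamma((3+u)8^{-l})$. Transfer the valuation of Lemma 3.4 along each $\gamma_l$, and make all atoms false elsewhere. The interval $[3\cdot8^{-l},4\cdot8^{-l}]$ is more than $8^{-l}$ away from the other such intervals. So $\gamma_l$ is a copy with threshold $h(8^{-l})$. Apply $(\ast)$ with $w=\gamma(0)$. ∎

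Through Example 2.6, the theorem applies to every class of metric spaces in which some member contains an isometric copy of a nondegenerate interval. It also applies to cosine similarity on the unit vectors with nonnegative coordinates in $\mathbb R^n$, for $n\ge2$, since the angle between vectors is a metric and an arc of a great circle is a segment.

### 3.2 Proof by translation into monadic logic

We now treat two classes together: all learning models, and all numerical models. In both, the conditions on similarity concern one pair of states at a time. This allows us to build models as trees and to describe their existence in the monadic theory of the stages, following the quasimodel method of [4, 8].

The full monadic theory of the real order is undecidable, so we need to control the form of the translation. Call a formula *set-existential* if it is built from atomic formulas $r<r'$, $r=r'$, $r\in X$ and their negations by $\wedge$, $\vee$, $\forall r$, $\exists r$ and $\exists X$.

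**Lemma 3.6** (Borel witnesses) A set-existential sentence is true in $((0,1),<)$ iff it is true when the set quantifiers range over Borel sets.

The proof is in Appendix A. Manthe [13, Theorem 1.1] proved that the monadic theory of $(\mathbb R,\le)$ with quantification restricted to Borel sets is decidable. Hence the truth of set-existential sentences in $((0,1),<)$ is decidable.

The *profile* of a pair of states $x,y$ is the tuple $\bar I=(I_G)_G$, indexed by groups, where $I_G=\{r:xR_r^{F_G}y\}$. It determines the set $I(O)$ of stages at which $xR^O_ry$:

$$I(F_G)=I_G,\qquad I(K_a)=I_{\{a\}},\qquad I(D_G)=\textstyle\bigcap_{a\in G}I_{\{a\}}.$$

We define first-order conditions $\mathrm{Loop}(\bar I)$ and $\mathrm{Edge}(\bar I)$ for each of the two classes.

- For learning models, both say that each $I_G$ is downward closed and that $G\subseteq H$ implies $I_G\subseteq I_H$.
- For numerical models, both say that all the $I_G$ are the same set. $\mathrm{Loop}$ adds that this set is $(0,1)$. $\mathrm{Edge}$ adds that it is empty or equal to $(0,s]$ for a stage $s$.

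In each class, profiles of identical states satisfy $\mathrm{Loop}$ and profiles of distinct states satisfy $\mathrm{Edge}$.

**Lemma 3.7** Assign a $\mathrm{Loop}$ profile to every singleton of a nonempty set $W$, and an $\mathrm{Edge}$ profile to every two-element subset. Some model of the class has exactly these profiles.

**Proof.** For numerical models, read off $\sigma$ from the profiles. For learning models, write $\bar I^P$ for the profile assigned to $P$. Take all pairs $(P,G)$ as abilities, and put

$$E(x,y)=\{(P,G):P\ne\{x,y\}\},\qquad C_r(a)=\{(P,G):a\in G,\ r\notin I_G^P\}.$$

The function $E$ is symmetric and never takes the value $A$, and $C_r$ grows with $r$. For $P=\{x,y\}$, we have $xR_r^{F_H}y$ iff $r\in I_G^P$ for all $G\supseteq H$. This is equivalent to $r\in I_H^P$. ∎

Fix $\varphi\in\mathcal{ELDF}^{\Box\blacksquare}$ of depth $d$. Tuples $\bar X,\bar Y$ have one set variable for each subformula of $\varphi$. Let $\mathrm{Hist}(\bar X)$ be the first-order condition that:

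- each $X_p$ is empty or all of $(0,1)$;
- the Boolean connectives are respected at each stage;
- $r\in X_{\Box\psi}$ iff $[r,1)\subseteq X_\psi$, and $r\in X_{\blacksquare\psi}$ iff $(0,r]\subseteq X_\psi$.

Let $\mathrm{Fit}(\bar X,\bar I,\bar Y)$ say that, for each epistemic subformula $O\psi$,

$$X_{O\psi}\cap I(O)\subseteq Y_\psi\qquad\text{and}\qquad Y_{O\psi}\cap I(O)\subseteq X_\psi.$$

Put $\mathrm{Good}_0:=\mathrm{Hist}$, and define $\mathrm{Good}_{n+1}(\bar X)$ as

$$\begin{aligned}
&\mathrm{Hist}(\bar X)\wedge\exists\bar L\Big(\mathrm{Loop}(\bar L)\wedge\mathrm{Fit}(\bar X,\bar L,\bar X)\wedge\bigwedge_{O\psi}\forall r\Big[r\in X_{O\psi}\ \vee\ r\in L(O)\setminus X_\psi\\
&\qquad\vee\ \exists\bar I\,\exists\bar Y\big(\mathrm{Edge}(\bar I)\wedge\mathrm{Fit}(\bar X,\bar I,\bar Y)\wedge r\in I(O)\setminus Y_\psi\wedge\mathrm{Good}_n(\bar Y)\big)\Big]\Big).
\end{aligned}$$

These formulas are set-existential once their first-order parts are put in negation normal form.

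**Lemma 3.8** (translation) $\varphi$ is satisfiable over the class iff $\exists\bar X(\mathrm{Good}_d(\bar X)\wedge\exists r\ r\in X_\varphi)$ is true.

**Proof.** In a model, the truth sets of the subformulas at any state satisfy every $\mathrm{Good}_n$, by induction on $n$. This gives one direction.

Conversely, build a tree of height at most $d$ whose root carries a witness $\bar X$. A node at level $j<d$ carries a tuple satisfying $\mathrm{Good}_{d-j}$. Give it a witnessing loop profile $\bar L$. For each $O\psi$ and $r$ for which the third disjunct holds, give it a child carrying a witness $\bar Y$, joined to it by the corresponding profile $\bar I$. Give nodes at level $d$ any loop profile, and give all remaining pairs the empty profile. Apply Lemma 3.7, and make $p$ true at a node iff its set $X_p$ is nonempty.

We claim that, at a node of level $j$ carrying $\bar X$, each subformula $\chi$ of depth at most $d-j$ has truth set $X_\chi$. The proof is by induction on $\chi$. The non-epistemic cases follow from $\mathrm{Hist}$.

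Let $\chi=O\psi$, so that $j<d$. Only the node itself, its parent and its children can be accessible. They have level at most $j+1$, so the induction hypothesis for $\psi$ applies to them. If $r\in X_{O\psi}$, then $\mathrm{Fit}$ makes $\psi$ true at every accessible node. Otherwise the second or third disjunct supplies an accessible node at which $\psi$ is false. ∎

**Theorem 3.9** Let $\mathcal L$ be one of the eight static languages. Over all learning models, and also over all numerical models, each of $\mathcal L^{\Box}$ and $\mathcal L^{\Box\blacksquare}$ is decidable iff $\mathcal L$ lacks common knowledge.

**Proof.** Decidability follows from Lemmas 3.6 and 3.8 and Manthe's theorem.

With common knowledge, let $a$ be the agent fixed in Section 3.1, and consider

$$C_{\{a\}}\Box\mathrm{Step}\wedge\hat K_a\Diamond\mathrm{Start}.$$

Suppose this holds at $(w,r)$. All states obtained by iterating Lemma 3.2 are reachable from $w$ at stage $r$, so the iteration never stops and the machine does not halt. Conversely, if the machine does not halt, the numerical model built in Theorem 3.5 from the real line satisfies the formula. ∎

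### 3.3 Proof by decomposition into clusters

In this section $T$ is a continuous t-norm and the language is $\mathcal{EL}^{\Box}$.

**Lemma 3.10** If $T(t,t)<t$ for values of $t$ arbitrarily close to $1$, then $\mathcal{EL}^{\Box}$ is undecidable over $T$-measures.

**Proof.** By Lemma 3.3, it suffices to satisfy $\Phi$ in a $T$-model when the machine does not halt. Choose

$$0<s_1<t_1<s_2<t_2<\cdots\to1\qquad\text{with }T(t_l,t_l)\le s_l.$$

Let $W$ consist of a state $w$ and the pairs $(l,u)$ with $l\ge1$ and $u\in[0,1]$. For $u\ne v$ put

$$\sigma((l,u),(l,v))=t_l-(t_l-s_l)|u-v|.$$

Give $(l,u)$ similarity $s_l$ to $w$ and to every $(l',v)$ with $l'>l$.

Consider three distinct states, and let $l$ be the least index occurring among them. If all three have index $l$, their similarities lie in $[s_l,t_l]$, and the law of $T$ follows from $T(t_l,t_l)\le s_l$. Otherwise their two smallest similarities both equal $s_l$. Thus $\sigma$ is a $T$-measure.

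Transfer the valuation of Lemma 3.4 along each map $u\mapsto(l,u)$, and make no atom true at $w$. These maps are copies with thresholds $s_l$, so $(\ast)$ applies. ∎

**Lemma 3.11** $\mathcal{EL}^{\Box}$ is decidable over $\min$-measures.

This follows from Georgatos's results on treelike spaces. The reduction is in Appendix B.

**Lemma 3.12** Suppose $T\ne\min$ and $T(u,u)=u$ for all $u\ge e$, where $e<1$. Then $\mathcal{EL}^{\Box}$ is decidable over $T$-measures.

**Proof.** Necessarily $e>0$. We first note that $T(u,v)=\min(u,v)$ whenever $u\ge e$. For $v\ge u$ this was observed in Section 2.2. For $v<u$, continuity gives $z$ with $v=T(u,z)$, and then $T(u,v)=T(T(u,u),z)=v$.

*Decomposition.* A *cluster* is a $\min$-model in which all similarities are at least $e$. Take $0\le s<t\le e$, a measure $\sigma_0$ on a set $V$, and a cluster $M_v$ for each $v\in V$. Their *$(s,t)$-sum* is the disjoint union of the clusters, with

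$$\sigma(x,y)=s+(t-s)\sigma_0(v,v')\qquad(x\in M_v,\ y\in M_{v'},\ v\ne v').$$

Every $T$-model is a $(0,e)$-sum. Indeed, by the first paragraph $R_e$ is an equivalence relation whose classes are clusters. If $xR_ey$ and $z$ lies in another class, then $\sigma(x,z)\ge\sigma(y,z)$, and symmetrically. So similarities between classes depend only on the classes.

Conversely, choose $t$ with $s:=T(t,t)<t$. Then $t<e$, and every $(s,t)$-sum is a $T$-model. For three states in different clusters this follows from $T(t,t)=s$. In every other case the two smallest similarities are equal.

*Types.* Fix a formula $\varphi$ of depth $d$. The *type* of a state in a sum is the set of subformulas of $\varphi$ true there at stage $e$. It is determined within the state's cluster.

Call a set $\Gamma$ of sets of subformulas *attainable* if it is the set of types occurring in some cluster. Let $\hat\tau$ be the conjunction of the members of $\tau$ and the negations of the other subformulas. Then $\Gamma$ is attainable iff

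$$\textstyle\bigwedge_{\tau\in\Gamma}\hat K\hat\tau\ \wedge\ K\bigvee_{\tau\in\Gamma}\hat\tau$$

is satisfiable over $\min$-measures. For the nontrivial direction, move the satisfying stage to $e$ by an increasing bijection of $[0,1]$, and restrict to the $R_e$-class of the satisfying state. By Lemma 3.11, the attainable sets can be computed.

*Translation.* Introduce a new atom $p_\tau$ for every set $\tau$ of subformulas. Define $\psi^\tau$ to commute with the Boolean connectives, and put

$$p^\tau=\begin{cases}\top&p\in\tau\\ \bot&p\notin\tau,\end{cases}\qquad
(K\psi)^\tau=K\bigwedge_{\tau'}(p_{\tau'}\to\psi^{\tau'}),\qquad
(\Box\psi)^\tau=\begin{cases}\Box\psi^\tau&\Box\psi\in\tau\\ \bot&\Box\psi\notin\tau.\end{cases}$$

The *base* of an $(s,t)$-sum is the numerical model on $(V,\sigma_0)$ in which $p_\tau$ holds at $v$ iff $\tau$ occurs in $M_v$. For $x\in M_v$ of type $\tau$, every stage $r$ and every subformula $\psi$, we claim that

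$$x,\ s+(t-s)r\models\psi\ \text{ in the sum}\quad\iff\quad v,r\models\psi^\tau\ \text{ in the base}. \tag{3}$$

We use induction on $\psi$. For $K$, the states accessible from $x$ form the union of the clusters $M_{v'}$ with $\sigma_0(v,v')\ge r$.

For $\Box$, the accessibility relation of the sum is the same at all stages in $[t,e]$. An induction on formulas shows that truth is constant on that interval. Hence $\psi$ holds at $x$ throughout $[t,1)$ iff $\Box\psi\in\tau$. The other stages to be checked are the $s+(t-s)r'$ with $r'\in[r,1)$, which the induction hypothesis covers. This proves (3).

*Reduction.* Let $\chi$ be a Boolean formula saying that $\{\tau:p_\tau\text{ is true}\}$ is attainable, and put

$$\varphi^\circ:=K^d\chi\wedge\textstyle\bigvee_\tau(p_\tau\wedge\varphi^\tau).$$

We show that $\varphi$ is satisfiable over $T$-measures iff either $\varphi$ is satisfiable over $\min$-measures or $\varphi^\circ$ is satisfiable over all measures.

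If $\varphi$ holds in a $T$-model at a stage at least $e$, it holds in a cluster. If it holds at a smaller stage, then $\varphi^\circ$ holds in the base, by (3).

Conversely, every $\min$-model is a $T$-model. Suppose instead that $\varphi^\circ$ holds at $(v,r)$ in a numerical model. Its truth depends only on the valuation on $R^d_r[v]$, so we may change the valuation elsewhere to make $\chi$ true everywhere. Choose for each state a cluster with the indicated types, and form the $(s,t)$-sum with $s=T(t,t)<t$. This is a $T$-model, and it satisfies $\varphi$ by (3).

Both alternatives are decidable, by Lemma 3.11 and Theorem 3.9. ∎

Lemmas 3.10–3.12 cover all continuous t-norms.

**Theorem 3.13** (dichotomy) Let $T$ be a continuous t-norm. Then $\mathcal{EL}^{\Box}$ is decidable over $T$-measures if and only if $T$ agrees with $\min$ on $[e,1]^2$ for some $e<1$. ∎

The relation $R_r$ is transitive in all $T$-models exactly when $T(r,r)=r$, as the construction in Proposition 2.7(i) shows. So the logic is decidable precisely when the law of $T$ makes every sufficiently able agent positively introspective.

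## 4 Conclusion

We have studied knowability as growth of abilities along a real scale with no last stage. Without a triangle law, this notion can be combined with distributed knowledge, field knowledge and forgetting in a decidable logic. Under the triangle inequality, individual knowledge and growth already suffice for undecidability. For continuous t-norms we have located the boundary exactly.

Our reduction shows that validity over metric spaces is $\Sigma^0_1$-hard. It does not exclude a recursive axiomatization, and we leave open whether one exists. We have not determined the complexity of the decidable logics, nor completed the classification for discontinuous t-norms.

## Appendix A Proof of Lemma 3.6

Truth with Borel witnesses clearly implies truth. For the converse we use Shelah's composition method [16].

**Words.** A *word* $\mathfrak a=(I,\bar X)$ consists of a nonempty open subinterval $I$ of $(0,1)$ and a finite tuple of sets, of which only the traces on $I$ matter. The *label* of a point records which of the sets contain it. A point $t\in I$ splits the word into $\mathfrak a_{<t}$ and $\mathfrak a_{>t}$.

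For words with tuples of equal length, let $\mathfrak a\preceq_0\mathfrak b$ always hold. Say that a point $s$ of $\mathfrak a$ *$k$-matches* a point $t$ of $\mathfrak b$ if their labels agree, $\mathfrak a_{<s}\preceq_k\mathfrak b_{<t}$ and $\mathfrak a_{>s}\preceq_k\mathfrak b_{>t}$. Let $\mathfrak a\preceq_{k+1}\mathfrak b$ hold when:

1. every point of $\mathfrak a$ $k$-matches some point of $\mathfrak b$;
2. every point of $\mathfrak b$ is $k$-matched by some point of $\mathfrak a$;
3. for every set $Y$ there is a Borel set $Y'$ with $(\mathfrak a,Y)\preceq_k(\mathfrak b,Y')$.

Define $\equiv_k$ by the same recursion, except that clause 3 is required in both directions and without the word "Borel."

Induction on $k$ gives three facts. The relation $\equiv_k$ is an equivalence with finitely many classes for each tuple length. Each of the two relations at level $k+1$ implies the same relation at level $k$. Finally, $\mathfrak a\equiv_k\mathfrak a'\preceq_k\mathfrak b$ implies $\mathfrak a\preceq_k\mathfrak b$.

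**Composition.** A *division* of a word is a subset of its interval with no accumulation point in that interval. Its *pieces* are the components of its complement. Suppose two words have divisions whose points and pieces correspond in an order-preserving way, with equal labels at corresponding points. If corresponding pieces are related by $\preceq_k$, then so are the words. The same holds for $\equiv_k$.

The proof is by induction on $k$. A division point is answered by the corresponding point, and a point in a piece by a match in the corresponding piece. The resulting left and right parts again have corresponding divisions, with pieces related at level $k-1$. A set is answered piece by piece, copying membership at the division points. There are only countably many pieces and division points, so Borel answers combine into a Borel set.

The same strategy shows that $\mathfrak a\preceq_k\mathfrak b$ transfers set-existential sentences of quantifier rank at most $k$ from truth in $\mathfrak a$ to Borel truth in $\mathfrak b$. For the induction on formulas, let the values of the free point variables form corresponding finite divisions, with pieces related at the level of the remaining quantifier rank. Literals are then preserved, and clauses 1, 2 and 3 handle $\exists r$, $\forall r$ and $\exists X$.

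It therefore suffices to prove that $(0,1)\preceq_k(0,1)$, with the empty tuple, for every $k$.

**A Borel partition.** For a word $\mathfrak a$, write $s\approx_kt$ if $\mathfrak a_{<s}\equiv_k\mathfrak a_{<t}$ and $\mathfrak a_{>s}\equiv_k\mathfrak a_{>t}$. The labels of $s$ and $t$ are not compared. We claim that the finitely many $\approx_k$-classes are Borel, however complicated $\mathfrak a$ may be.

Say that $t$ has the *pattern* $(\kappa,\ell,\mu)$ if there are rationals $p_0<p_1<\cdots$ in $I$ converging to $t$ such that:

- $\mathfrak a_{<p_0}$ lies in the $\equiv_k$-class $\kappa$;
- every $p_n$ has label $\ell$;
- every restriction of $\mathfrak a$ to $(p_n,p_{n+1})$ lies in the $\equiv_k$-class $\mu$.

By Ramsey's theorem every point has a pattern. By composition, points sharing a pattern have $\equiv_k$-equivalent left parts. The points with a given pattern form an analytic set, being the projection of a Borel subset of $I\times\mathbb Q^{\mathbb N}$, where $\mathbb Q$ is discrete.

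Thus the points whose left parts lie in a given class form a finite union of analytic sets, and so do the remaining points of $I$. By Suslin's theorem, an analytic set with analytic complement is Borel [9, Theorem 14.11]. Right parts are treated symmetrically, which proves the claim.

**A countable algebra.** By closing off in countably many steps, choose a countable Boolean algebra $\mathcal A$ of subsets of $(0,1)$ with the following properties. Here $k$ is arbitrary, $I$ has rational endpoints, and $\bar X$ is a tuple from $\mathcal A$.

- (a) All rational singletons are in $\mathcal A$, and each nonempty member of $\mathcal A$ includes a singleton in $\mathcal A$.
- (b) All $\approx_k$-classes of $(I,\bar X)$ are in $\mathcal A$.
- (c) For each set $Y$ there is $Y_0\in\mathcal A$ with $(I,\bar X,Y)\equiv_k(I,\bar X,Y_0)$.

Condition (c) requires only finitely many sets for each choice of $k$, $I$ and $\bar X$.

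There is a Boolean homomorphism $X\mapsto X^*$ from $\mathcal A$ into the Borel sets that fixes all Borel members of $\mathcal A$. To construct it, start with the identity on those members and adjoin the other members one at a time. When adjoining $S$ to the current subalgebra $\mathcal A'$, put

$$S^*=\bigcup\{B^*:B\in\mathcal A',\ B\subseteq S\}.$$

This is a countable union of Borel sets. Whenever $B\subseteq S\subseteq B'$ with $B,B'\in\mathcal A'$, we have $B^*\subseteq S^*\subseteq B'^*$. This is Sikorski's criterion [18] for the homomorphism to extend to the algebra generated by $\mathcal A'$ and $S$.

**The induction.** We prove that

$$(I,\bar X)\preceq_k(I,\bar X^*)$$

for all $k$, all nonempty open intervals $I\subseteq(0,1)$ and all tuples $\bar X$ from $\mathcal A$. The case $k=0$ is trivial. Assume the statement for $k$, and first let $I$ have rational endpoints. Below, $\approx_k$ refers to $(I,\bar X)$.

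By the induction hypothesis, $s$ $k$-matches $t$ as soon as $s\approx_kt$ and the $\bar X$-label of $s$ equals the $\bar X^*$-label of $t$. For a label $\ell$, let $P_\ell\in\mathcal A$ be the set of points with $\bar X$-label $\ell$. Then $P_\ell^*$ is the set of points with $\bar X^*$-label $\ell$.

*Clause 1.* Let $s$ have $\bar X$-label $\ell$ and $\approx_k$-class $L$. By (a) and (b), there is $t\in L\cap P_\ell$ with $\{t\}\in\mathcal A$. Then $\{t\}=\{t\}^*\subseteq P_\ell^*$, so $s$ $k$-matches $t$.

*Clause 2.* Let $t$ have $\bar X^*$-label $\ell$ and $\approx_k$-class $L$. Since $L$ is a Borel member of $\mathcal A$,

$$t\in L\cap P_\ell^*=(L\cap P_\ell)^*.$$

Hence $L\cap P_\ell$ is nonempty, and any of its elements $k$-matches $t$.

*Clause 3.* Given $Y$, take $Y_0$ from (c). By the induction hypothesis, $Y_0^*$ is a suitable Borel answer.

An arbitrary open interval has a division of order type $\mathbb Z$ consisting of rationals. By (a), the two labels agree at each rational. Composition now gives the statement for $k+1$ in general. Taking $I=(0,1)$ and the empty tuple completes the proof. ∎

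## Appendix B Proof of Lemma 3.11

A *treelike model* consists of a set $X$, a valuation on $X$, and a family of subsets, called *opens*, any two of which are nested or disjoint. Formulas are evaluated at pairs $(x,U)$ with $U$ open and $x\in U$. The operator $K$ varies the point within $U$, and $\Box$ ranges over the opens $V$ with $x\in V\subseteq U$.

Georgatos [6, Theorems 41 and 42] proved that a formula satisfiable in a treelike model is satisfiable in a finite one, and that this property is decidable. We show that it coincides with satisfiability over $\min$-measures.

Suppose $w,r\models\varphi$ in a $\min$-model. The relations $R_{r'}$ are equivalence relations that shrink as $r'$ grows. Take $X=R_r[w]$, with the opens $R_{r'}[x]$ for $x\in X$ and $r'\ge r$. This is a treelike model. Truth at $(x,r')$ agrees with truth at $(x,R_{r'}[x])$, by induction on formulas.

Conversely, suppose $\varphi$ holds at $(x_0,U_0)$ in a finite treelike model. Let $W$ consist of the sequences $\xi=((U_n,x_n))_{n\ge0}$ that begin with $(U_0,x_0)$ and satisfy the following conditions:

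- each $x_n$ is in $X$;
- $U_{n+1}$ is either $U_n$ or a maximal open properly included in $U_n$;
- the sequence is eventually constant, with a value $(U,x)$ such that $U$ is the least open containing $x$.

Write $\pi(\xi)$ for this eventual point $x$, and give $\xi$ its atoms. For distinct sequences that first differ at index $n$, put $\sigma(\xi,\xi')=1-2^{-n}$. This defines a $\min$-measure.

For $r\in(1-2^{-n},1-2^{-n-1}]$, the set $R_r[\xi]$ consists of the sequences that agree with $\xi$ up to index $n$. Its image under $\pi$ is exactly $U_n$, since for any $y\in U_n$ we can continue by descending through the finite chain of opens containing $y$. Moreover, the sets $U_m$ with $m\ge n$ are exactly the opens $V$ with $\pi(\xi)\in V\subseteq U_n$, because the descent skips no open and ends at the least one.

By induction on formulas, truth at $(\xi,r)$ therefore agrees with truth at $(\pi(\xi),U_n)$. Taking $\pi(\xi)=x_0$ and $r=1/2$ satisfies $\varphi$. ∎
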